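# Latent Safety Filters: When the Model Error Bounds the Fiber Defect of a Bounded Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent barrier is known to certify physical safety up to two margins, one for the latent-model error $\gamma$ and one for the fiber defect, the variation of safety across states that share a representation. The known bounds on the second margin do not shrink as the model improves. We ask when the model error controls it. We consider closed loops that stay in a compact set, with rate-limited inputs and a Lipschitz latent model and policy. For nonlinear plants we determine the largest defect that a static or recurrent encoder can have after a given settling time. This yields a transfer bound, valid after that time for barriers calibrated on settled states, that needs no estimate of the defect. The worst-case defect vanishes, as $\gamma\to0$ and the settling time grows, if and only if safety is detectable in a two-sided sense that tolerates unstable modes. For controllable linear plants with affine safety we find its exact order, imaginary-axis modes included. Up to logarithmic factors, a mode at distance $a>0$ from the axis costs $\gamma^{\min\{1,a/\lambda\}}$, where $\lambda$ is the Lipschitz constant of the latent closed loop. A mode on the axis costs a constant or a negative power of $\log(1/\gamma)$.

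## I. Introduction

Latent safety filters enforce a constraint on a learned representation of the state [1]. They can fail when the representation omits a quantity on which safety depends [2], so their guarantees have to be transferred to the physical system.

Lutkus et al. transfer a latent barrier at the price of a margin $\sigma_\gamma$ proportional to the model error [3]. Bousias et al. transfer barriers through a given simulation function [4]. Mootz, Nili Ahmadabadi and Akhavian show that a lossy encoder costs a second margin, the fiber defect $\bar D$, and prove the floor $-(\sigma_\gamma+\bar D)$ on true safety [5, Thm. 1]. They show that $\bar D$ is finite when the discarded dynamics contract. For linear plants and encoders without hidden imaginary-axis modes, and under boundedness and non-degeneracy conditions, they characterize finiteness by detectability. A follow-up replaces the defect by a statistic of labeled transitions, with conformal guarantees [6].

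However, on a bounded loop the defect is always finite, and what matters is its size. The bounds of [5] grow with the width of the reachable set and are the same for an exact model as for a poor one. Functional observers do give small errors under detectability [7], [8], but they are additional dynamical systems and do not bound what a given encoder loses. Nor does accurate prediction suffice by itself, since an encoder can predict its own latent well while dropping every unstable mode [9].

The structure we use is that the policy acts through the representation. Two states on one fiber follow the same latent model up to $\gamma$. They have therefore received, and will receive, nearly the same input for a time of order $\log(1/\gamma)$. Whether this forces them to be almost equally safe is a question about the plant alone.

Several ingredients are classical. A ratio of rates is the Hölder exponent of invariant graphs in forced contracting systems [10], [11], which correspond to an exact model with stable discarded dynamics. Uniqueness of bounded responses underlies exponential dichotomies [12] and the echo state property [13]. Worst-case errors are expressed through pairs with nearly equal data in optimal recovery [14]. In reinforcement learning, prediction and reward losses bound differences of value across a fiber [15], whereas we assume no readout of safety.

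Our contributions, all for the bounded Lipschitz loops of Definition 1, are as follows.

- We replace the defect in [5, Thm. 1] by a modulus $\Omega_T(\gamma)$ of the plant, valid after a settling time $T$. It equals the largest settled defect over all encoders, recurrent ones included. It vanishes in the limit exactly under two-sided detectability (Theorem 1).
- We give Hölder and linear rates for nonlinear plants that satisfy an incremental dissipation inequality, which may be indefinite (Lemmas 2 and 3).
- For controllable linear plants with affine safety we determine $\Omega_T(\gamma)$ up to constant factors, with no restriction on the spectrum and with nonlinear encoders allowed (Theorem 2).

## II. Problem Setup

The plant is $\dot x=f(x,u)$ with $x\in\mathbb R^n$ and $f$ locally Lipschitz. True safety is a continuous function $h(x)$. Fix compact sets $\mathcal D$ and $\mathcal U$ and a rate limit $\nu>0$. A trajectory $(x,u)$ on an interval is *admissible* if $x$ stays in $\mathcal D$, $u$ stays in $\mathcal U$, and $u$ is $\nu$-Lipschitz in time. We assume that one exists on $[0,\infty)$. The set $\mathcal D$ is only an a priori bound and may be much larger than the safe set.

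The encoder may have a memory $m$ with $\dot m=f_m(x,m)$, and it is *static* if it has none. The loop state is $\chi=(x,m)$, the representation is $z=E(\chi)$ with $E\in C^1$, and the input is $u=\pi(z)$. We write $h(\chi)=h(x)$.

The closed-loop field is locally Lipschitz and forward complete from a given initial set. Its reachable set is $R$, its trajectories in $R$ are *runs*, and $R_T\subseteq R$ is the set of states reached at times $t\ge T$. The latent space may carry any norm, with gradients measured in the dual norm. All other norms are Euclidean.

### A. Model error, retained signals and the defect

Let $f_z$ be the latent model and $g(z)=f_z(z,\pi(z))$ its closed loop. The *retained signal* is
$$y=(u,c(x)),$$
where $c$ is a Lipschitz output that the representation is known to determine. The choice $c=0$ is always available and assumes nothing about what the encoder keeps.

**Definition 1 (Loop).** Let $\gamma\ge0$ and $\lambda,\kappa>0$. A closed loop is a *$(\gamma,\lambda,\kappa)$-loop* if

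1. the plant trajectory of every run is admissible,
2. $\|\dot z-g(z)\|\le\gamma$ along every run, and $g$ is $\lambda$-Lipschitz on $E(R)$,
3. on $R$, the signal $y$ is a $\kappa$-Lipschitz function of $z$.

The bound $\gamma$ is the forward-conjugacy error of [3], needed here only on $R$. For $c=0$, $\kappa$ is a Lipschitz constant of the policy. Every loop of [5] with bounded $R$ and locally Lipschitz $\pi$ and $f_z$ satisfies the definition for suitable constants.

A *fiber* is a level set of $E$. The *settled defect* at time $T$ is
$$D_T=\sup\{h(\chi)-h(\chi'):\ \chi,\chi'\in R_T,\ E(\chi)=E(\chi')\}.$$
The defect $\bar D$ of [5] is measured from a reference state on each fiber, and $D_0$ is its supremum over all choices of references.

### B. A motivating example

Take the system $\dot x_1=u$, $\dot x_2=x_1-ax_2$, $z=x_1$ of [5], with a Lipschitz policy and the exact model $g=\pi$. Two states on one fiber have the same latent past and future, by uniqueness of solutions. Their difference in $x_2$ is therefore $d(s)=d(0)e^{-as}$.

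Suppose the loop is bounded, so that $|d|\le\rho$. If $a>0$ and both states lie in $R_T$, the past gives $|d(0)|\le\rho e^{-aT}$. If $a<0$, the future gives $d(0)=0$. A defect can persist only for $a=0$. Thus the unstable direction, which is the obstruction in [5], causes no defect once the loop is known to be bounded. We now quantify this for $\gamma>0$ and for arbitrary plants.

## III. Limits of Transfer

### A. Confusable trajectories

Let $I_T=[-T,\infty)$ and $I_\infty=\mathbb R$, and set
$$e_\gamma(s)=\frac{2\gamma}{\lambda}\bigl(e^{\lambda|s|}-1\bigr).$$

**Definition 2 (Transfer modulus).** Two admissible trajectories on $I_T$ are *$(T,\gamma)$-confusable* if
$$\|y(s)-y'(s)\|\le\kappa\,e_\gamma(s)\qquad\text{for all }s\in I_T.\tag{1}$$
The *transfer modulus* $\Omega_T(\gamma)$ is the supremum of $h(x(0))-h(x'(0))$ over all such pairs.

No encoder, policy or reachable set enters this definition. It involves $\kappa$ and $\gamma$ only through their product, which is unchanged by a rescaling of the latent space.

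**Definition 3 (Two-sided detectability).** The function $h$ is *two-sided detectable* if any two admissible trajectories on $\mathbb R$ with $y\equiv y'$ satisfy $h(x(\cdot))\equiv h(x'(\cdot))$.

By time invariance, this is the condition $\Omega_\infty(0)=0$.

**Lemma 1 (Compactness).** *The supremum defining $\Omega_T(\gamma)$ is attained. It is nonincreasing in $T$ and nondecreasing in $\gamma$, and it tends to $\Omega_\infty(0)$ as $(T,\gamma)\to(\infty,0)$.*

*Proof.* Monotonicity is immediate. Admissible trajectories $(x,u)$ are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, every sequence of pairs has a locally uniformly convergent subsequence. Admissibility and (1) pass to the limit.

Applied to a maximizing sequence, this gives attainment. Applied to maximizers for $(T_j,\gamma_j)\to(\infty,0)$, it gives $(\infty,0)$-confusable limits, so $\limsup_j\Omega_{T_j}(\gamma_j)\le\Omega_\infty(0)$. Monotonicity gives the reverse inequality. ∎

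The extremal pair is in fact confused by some encoder.

**Proposition 1 (Realization).** *For every $T\in[0,\infty]$ and $\gamma\ge0$ there is a $(\gamma,\lambda,\kappa)$-loop, with three memory states and a two-dimensional representation, such that $D_t\ge\Omega_T(\gamma)$ for all finite $t\le T$.*

*Proof.* Take a maximizing pair, and let $\nu_y>0$ be a Lipschitz constant of $y(\cdot)$ and $y'(\cdot)$. Define
$$\dot m_1=\lambda|m_1|+\gamma+\gamma m_3,\qquad \dot m_2=\nu_y/\kappa,\qquad \dot m_3=0.$$
Let $z=(m_1,m_2)$ with the $\ell^1$ norm, and take the model $f_z(z,u)=(\lambda|z_1|+\gamma,\ \nu_y/\kappa)$. It is $\lambda$-Lipschitz, and its error is $\gamma$ when $m_3=\pm1$.

The function $\zeta(s)=\operatorname{sgn}(s)e_\gamma(s)$ solves $\dot\zeta=\lambda|\zeta|+2\gamma$. Hence the curves
$$\chi(s)=\bigl(x(s),\zeta(s),\nu_ys/\kappa,1\bigr),\qquad \chi'(s)=\bigl(x'(s),0,\nu_ys/\kappa,-1\bigr),\qquad s\in I_T,$$
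satisfy the memory equations. By (1), for all $s,s'\in I_T$,
$$\|y(s)-y'(s')\|\le\kappa|\zeta(s)|+\nu_y|s-s'|=\kappa\|z(s)-z'(s')\|_1 .$$
For two points on the same curve, the bound $\nu_y|s-s'|$ alone gives the corresponding inequality. So $y$ is a well-defined $\kappa$-Lipschitz function of $z$ on the union of the curves.

Let $\pi$ be the input component of this function, extended to a Lipschitz map on $\mathbb R^2$. Both curves then solve the closed loop. Take their union as the initial set, so that it equals $R$ and Definition 1 holds. The states $\chi(0)$ and $\chi'(0)$ lie in $R_t$ for every finite $t\le T$, share the representation $z=0$, and differ in safety by $\Omega_T(\gamma)$. ∎

The same loop can be read as a static linear encoder of a plant with three additional states on which safety does not depend.

### B. Invisibility to runtime monitors

**Corollary 1 (Irreducible defect).** *If $h$ is not two-sided detectable, there is a loop with $\gamma=0$ and the following property. For every $t\ge0$, two runs have identical signals $(z,u)$ for all time, and their safety at time $t$ differs by $\Omega_\infty(0)>0$.*

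*Proof.* Use the construction above with $T=\infty$ and $\gamma=0$. Then $\zeta\equiv0$, so the runs from $\chi(-t)$ and $\chi'(-t)$ have the same $z$ and $u$. ∎

Any monitor of $(z,u)$ that bounds $h$ from below on both runs therefore understates it by at least $\Omega_\infty(0)$ on one of them, however long it has observed the loop.

## IV. Transfer Guarantees

We now show that no loop is worse than that of Proposition 1, and then compute the modulus.

### A. The model-error margin

Let $\phi\in C^1$ be a latent barrier with
$$\langle\nabla\phi,g\rangle\ge-\alpha\phi,\qquad\|\nabla\phi\|\le L\qquad\text{on }E(R),\tag{2}$$
where $\alpha>0$. Write $\bar\phi=\phi\circ E$ and $\sigma_\gamma=L\gamma/\alpha$. As in [3, Lem. 3], every run satisfies $\frac{d}{dt}\bar\phi\ge-\alpha\bar\phi-L\gamma$, and hence
$$\bar\phi(\chi(t))+\sigma_\gamma\ge e^{-\alpha t}\bigl(\bar\phi(\chi(0))+\sigma_\gamma\bigr).\tag{3}$$

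### B. The fiber-defect margin

**Theorem 1 (Transfer bound from the model error).** *Consider a $(\gamma,\lambda,\kappa)$-loop and a time $T\in[0,\infty)$. Suppose*

*(i) the barrier $\phi$ satisfies (2),*

*(ii) for each $z\in E(R_T)$ there is a state $\chi_z\in R_T$ with $E(\chi_z)=z$ and $\phi(z)\le h(\chi_z)$.*

*Then every run that starts in $\{\bar\phi\ge-\sigma_\gamma\}$ satisfies, for all $t\ge T$,*
$$h(x(t))\ \ge\ \bar\phi(\chi(t))-D_T\ \ge\ -\bigl(\sigma_\gamma+\Omega_T(\gamma)\bigr).\tag{4}$$
*The fiber margin is exact: over all $(\gamma,\lambda,\kappa)$-loops, static or recurrent,*
$$\max D_T=\Omega_T(\gamma).\tag{5}$$
*It tends to zero as $(T,\gamma)\to(\infty,0)$ if and only if $h$ is two-sided detectable.*

*Proof.* Take two states of $R_T$ on one fiber. After a shift of time, they are the values at $s=0$ of two runs defined on $I_T$. The distance $\delta(s)=\|z(s)-z'(s)\|$ vanishes at $0$, and Definition 1 gives
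$$\delta(s)\le\Bigl|\int_0^s\bigl(\lambda\delta(\tau)+2\gamma\bigr)\,d\tau\Bigr| .$$
Grönwall's inequality, applied in both time directions, yields $\delta\le e_\gamma$ on $I_T$. Since $\|y-y'\|\le\kappa\delta$, the two plant trajectories are $(T,\gamma)$-confusable. Hence $D_T\le\Omega_T(\gamma)$, and Proposition 1 gives (5).

For $t\ge T$ the state $\chi(t)$ lies in $R_T$. With $z=E(\chi(t))$, hypothesis (ii) gives
$$h(x(t))\ge h(\chi_z)-D_T\ge\phi(z)-D_T .$$
By (3), $\phi(z)\ge-\sigma_\gamma$, which proves (4). The last assertion follows from Lemma 1. ∎

At $T=0$, hypotheses (i) and (ii) are the barrier and calibration hypotheses of [5, Thm. 1]. That theorem also takes the defect as given, while here it is bounded from the plant and three constants of the loop. A particular encoder may have a smaller defect, but by (5) no smaller bound follows from these data.

**Remark 1.** The settling time can be traded for an initial margin. Suppose that (ii) holds for every $T$, and that $\Omega_T(\gamma)\le\bar\Omega+Me^{-aT}$ with $M\ge0$ and $a\ge\alpha$. If $\bar\phi(\chi(0))\ge M-\sigma_\gamma$, then (3) and (4) with $T=t$ give $h\ge-(\sigma_\gamma+\bar\Omega)$ for all $t\ge0$. If the calibration holds with slack $\sigma_\gamma+\bar\Omega$, this becomes $h\ge0$.

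### C. Bounding the modulus

Let $\Delta>0$ bound $\|y-y'\|$ on $\mathcal D\times\mathcal U$, and set $\beta=2\kappa\gamma/\lambda$. A confusable pair satisfies
$$\|y(s)-y'(s)\|\le\min\{\Delta,\beta e^{\lambda|s|}\}.\tag{6}$$
The first bound uses only the past. Its hypothesis is a dissipation inequality for incremental detectability, of the kind used in [7], [16].

**Lemma 2 (Contracting discarded dynamics).** *Let $V:\mathcal D^2\to[0,M]$ be Lipschitz, with $h(x)-h(x')\le V(x,x')$ whenever $c(x)=c(x')$. Suppose that, for some $a,K>0$,*
$$\dot V\le-aV+K\|y-y'\|$$
*almost everywhere along any two admissible trajectories. Then, for $0<\beta\le\Delta$,*
$$\Omega_T(\gamma)\le Me^{-aT}+K\cdot\begin{cases}\dfrac{\lambda\Delta}{a(\lambda-a)}\Bigl(\dfrac\beta\Delta\Bigr)^{a/\lambda},&a<\lambda,\\[2ex]\dfrac\beta a\Bigl(1+\log\dfrac\Delta\beta\Bigr),&a=\lambda,\\[2ex]\dfrac{\lambda\beta}{a(a-\lambda)},&a>\lambda.\end{cases}$$

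*Proof.* By monotonicity it suffices to treat finite $T$. A confusable pair has $c(x(0))=c(x'(0))$, since $e_\gamma(0)=0$. Integrating from $-T$ to $0$ gives
$$h(x(0))-h(x'(0))\le Me^{-aT}+K\int_0^Te^{-as}\|y(-s)-y'(-s)\|\,ds .$$
For $a>\lambda$, bound the norm by $\beta(e^{\lambda s}-1)$ and integrate over $[0,\infty)$.

For $a\le\lambda$, use (6) and split $[0,\infty)$ at $s_*=\lambda^{-1}\log(\Delta/\beta)$. The tail contributes $\Delta e^{-as_*}/a$. The first part contributes at most $\Delta e^{-as_*}/(\lambda-a)$ if $a<\lambda$, and $\beta s_*$ if $a=\lambda$. ∎

This covers the contracting fibers of [5, Lem. 1] whenever $E(R)$ is bounded and $g$ is Lipschitz. There $x=(z,v)$, the $v$-dynamics contract at rate $a$, and $h$ is $L_V$-Lipschitz in $v$. Regard the closed loop as a plant without input, and take
$$\mathcal D=\overline R,\qquad c(x)=z,\qquad\kappa=1,\qquad V=L_V\|v-v'\| .$$
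Then $K$ is $L_V$ times a Lipschitz constant of the $v$-dynamics in $z$, and the explicit bound of [5] serves as $M$. That bound is thus only a transient, and the part that persists vanishes with $\gamma$.

The second bound also uses the future and needs no stability. Its storage function may be indefinite, as in dominance theory [17]. From here on $\gamma>0$ is sufficiently small, $\lesssim$ hides constants independent of $\gamma$ and $T$, and $\asymp$ means both $\lesssim$ and $\gtrsim$. For a pair of trajectories we write $d=x-x'$ and $q=y-y'$, so that (6) gives
$$\|q(s)\|\lesssim\psi(s):=\min\{1,\gamma e^{\lambda|s|}\}.\tag{7}$$

**Lemma 3 (Hyperbolic discarded dynamics).** *Let $h$ be Lipschitz on $\mathcal D$. Suppose a symmetric matrix $P$ of any inertia and a constant $K\ge0$ satisfy*
$$2d^\top P\bigl(f(x,u)-f(x',u')\bigr)\le-\|d\|^2+K\|q\|^2$$
*for all $x,x'\in\mathcal D$ and $u,u'\in\mathcal U$. Then, for every $a>0$ with $4a\|P\|\le1$ and $a\ne\lambda$,*
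$$\Omega_T(\gamma)\lesssim e^{-aT}+\gamma^{\min\{1,a/\lambda\}} .$$

*Proof.* Take a confusable pair with $T$ finite. Let $Q=d^\top Pd$ and $\varrho(s)=e^{-2a|s|}$. Since $2a|Q|\le\frac12\|d\|^2$, almost everywhere
$$\tfrac{d}{ds}(\varrho Q)\le\varrho\bigl(-\tfrac12\|d\|^2+K\|q\|^2\bigr).$$
The function $Q$ is bounded, so integration over $I_T$ and (7) give
$$\int_{I_T}\varrho\,\bigl(\|d\|^2+\|q\|^2\bigr)\lesssim e^{-2aT}+\int_{\mathbb R}\varrho\,\psi^2\lesssim e^{-2aT}+\gamma^{2\min\{1,a/\lambda\}} .$$
The last step splits the integral where $\gamma e^{\lambda|s|}=1$.

Since $f$ is Lipschitz on $\mathcal D\times\mathcal U$, we have $\|\dot d\|\lesssim\|d\|+\|q\|$. Therefore
$$\|d(0)\|\le\int_0^1\bigl(\|d\|+\|\dot d\|\bigr)\lesssim\Bigl(\int_0^1\varrho\,\bigl(\|d\|^2+\|q\|^2\bigr)\Bigr)^{1/2},$$
and the Lipschitz bound on $h$ finishes the proof. ∎

### D. The linear case

Let $f(x,u)=Ax+Bu$ and $c(x)=Cx$, and let $h$ be affine with gradient $w$. The encoder may be nonlinear and recurrent, and $C=0$ is allowed.

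Let $N=\bigcap_k\ker(CA^k)\subseteq\mathbb C^n$. For an eigenvalue $\mu$ of $A|_N$, let $N_\mu\subseteq N$ be its generalized eigenspace, and set $J_\mu=(A-\mu I)|_{N_\mu}$ and $a_\mu=|\operatorname{Re}\mu|$.

**Definition 4 (Exposed modes).** The eigenvalue $\mu$ is *exposed* if $w^\top$ does not vanish on $N_\mu$. Its *order* $n_\mu\ge1$ is the least $j$ with $w^\top J_\mu^{\,j}=0$. Its *depth* $k_\mu\ge0$ is the greatest $k$ such that $w^\top$ vanishes on $\ker J_\mu^k$.

With $\Lambda=\log(1/\gamma)$, each exposed eigenvalue has the following cost.

| Position of $\mu$ | $a_\mu=0$ | $0<a_\mu<\lambda$ | $a_\mu=\lambda$ | $a_\mu>\lambda$ |
|---|---|---|---|---|
| Cost $r_\mu(\gamma)$ | $\Lambda^{-k_\mu}$ | $\gamma^{a_\mu/\lambda}\Lambda^{n_\mu-1}$ | $\gamma\Lambda^{n_\mu}$ | $\gamma$ |

**Theorem 2 (Linear characterization).** *Let $\mathcal D$ and $\mathcal U$ be compact neighborhoods of the origin.*

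*(i) For all $T\in[0,\infty]$ and all sufficiently small $\gamma>0$,*
$$\Omega_T(\gamma)\lesssim\gamma+\sum_{\mu}r_\mu(\gamma)+\sum_{\operatorname{Re}\mu<0}(1+T)^{n_\mu-1}e^{-a_\mu T}.\tag{8}$$
*Both sums run over exposed eigenvalues, and the second is zero for $T=\infty$.*

*(ii) If $(A,B)$ is controllable and $w^\top$ does not vanish on $\ker C$, the reverse inequality also holds.*

*(iii) The function $h$ is two-sided detectable if and only if $w^\top$ annihilates every eigenvector of $A|_N$ whose eigenvalue lies on the imaginary axis.*

If $w^\top$ vanishes on $\ker C$, then $\Omega_T\equiv0$, because (1) forces $Cd(0)=0$.

*Proof.* Put $S=\Lambda/\lambda$, so that $\gamma e^{\lambda S}=1$.

(i) By monotonicity we may take $T$ finite. For a confusable pair, decompose $d=\xi+\sum_\mu\eta_\mu$ along $N^\perp\oplus\bigoplus_\mu N_\mu$. All components are bounded, because $\mathcal D$ is.

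The component $\xi$ solves an observable system with input $u-u'$ and output $Cd$. Its observability Gramian on $[s,s+1]$ and (7) give
$$\|\xi(s)\|\lesssim\sup_{[s,s+1]}\|q\|\lesssim\psi(s).$$
In particular $|w^\top\xi(0)|\lesssim\gamma$. The other components solve $\dot\eta_\mu=A\eta_\mu+\varphi_\mu$, where $\varphi_\mu$ is linear in $(\xi,u-u')$, so $\|\varphi_\mu\|\lesssim\psi$. Only exposed components contribute to $w^\top d(0)$.

*Stable modes.* If $\operatorname{Re}\mu<0$, the functional $w^\top e^{As}$ has norm $\lesssim(1+s)^{n_\mu-1}e^{-a_\mu s}$ on $N_\mu$ for $s\ge0$. Variation of constants from $-T$ gives
$$|w^\top\eta_\mu(0)|\lesssim(1+T)^{n_\mu-1}e^{-a_\mu T}+\int_0^\infty(1+s)^{n_\mu-1}e^{-a_\mu s}\psi(s)\,ds .$$
Splitting at $S$, the integral is
$$\lesssim\ \gamma\int_0^S(1+s)^{n_\mu-1}e^{(\lambda-a_\mu)s}\,ds+S^{n_\mu-1}e^{-a_\mu S}\ \lesssim\ r_\mu(\gamma).$$

*Unstable modes.* If $\operatorname{Re}\mu>0$, boundedness on $[0,\infty)$ forces $\eta_\mu(0)=-\int_0^\infty e^{-As}\varphi_\mu(s)\,ds$. The same integral results, with no transient.

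*Modes on the axis.* On $[0,S/2]$ we have $\psi\le\gamma^{1/2}$. Variation of constants gives, on that interval,
$$\|e^{J_\mu s}\eta_\mu(0)\|=\|e^{As}\eta_\mu(0)\|\lesssim\|\eta_\mu(s)\|+S^n\gamma^{1/2}\lesssim1 .$$
So $\tau\mapsto e^{J_\mu\tau S/2}\eta_\mu(0)$ is a polynomial of degree below $n$ that is $\lesssim1$ on $[0,1]$. By equivalence of norms its coefficients are $\lesssim1$, which means $\|J_\mu^k\eta_\mu(0)\|\lesssim S^{-k}$ for every $k$. Since $w^\top$ vanishes on $\ker J_\mu^{k_\mu}$, its restriction to $N_\mu$ factors through $J_\mu^{k_\mu}$. Hence $|w^\top\eta_\mu(0)|\lesssim\Lambda^{-k_\mu}$, and (8) follows.

(ii) Call a complex solution of $\dot d=Ad+Bv$ on $I_T$ a *test solution* if $d$, $v$ and the Lipschitz constant of $v$ are $\lesssim1$, and its signal $(v,Cd)$ has norm $\lesssim e_\gamma$. A fixed small multiple of its real or imaginary part is confusable with the zero trajectory. Hence
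$$\Omega_T(\gamma)\gtrsim|w^\top d(0)|,$$
and it suffices to give one test solution for each term of (8).

By controllability, the matrix $W=\int_0^1s(1-s)e^{A(1-s)}BB^\top e^{A^\top(1-s)}ds$ is invertible. The input
$$v(s)=s(1-s)B^\top e^{A^\top(1-s)}W^{-1}b$$
steers $0$ to $b$ in unit time. It vanishes at both ends, and $d$, $\dot d$, $v$, $\dot v$ are all $\lesssim\|b\|$. Applying this to $(-A,-B)$ steers $b$ to $0$ in the same way. Below, $v=0$ outside the steering intervals. Free motion inside $N$ has zero signal.

*The term $\gamma$.* Choose $b\in\ker C$ with $w^\top b\ne0$. Steer $0$ to $\gamma b$ on $[-1,0]$, and back on $[0,1]$. The signal vanishes at $s=0$ and has Lipschitz constant $\lesssim\gamma$, so its norm is $\lesssim\gamma|s|\le e_\gamma(s)$.

*Stable modes.* Choose $b\in N_\mu$ with $w^\top J_\mu^{n_\mu-1}b\ne0$. There is an integer $j_0\ge1$ such that $|w^\top e^{Aj}b|\gtrsim j^{n_\mu-1}e^{-a_\mu j}$ for $j\ge j_0$. For each integer $j\in[j_0,S]$, take the solution that is zero before $-j-1$, is steered to $\gamma e^{\lambda j}\omega_jb$ at time $-j$, and moves freely afterwards. Here $|\omega_j|=1$ is chosen so that $\omega_jw^\top e^{Aj}b>0$.

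Let $d$ be the sum of these solutions. It satisfies the size bounds because the free motion is stable and $\sum_{j\le S}\gamma e^{\lambda j}\lesssim1$. The $j$th signal is supported in $[-j-1,-j]$, where its norm is $\lesssim\gamma e^{\lambda j}\lesssim e_\gamma$. So $d$ is a test solution on $\mathbb R$, and
$$w^\top d(0)\gtrsim\gamma\sum_{j_0\le j\le S}j^{n_\mu-1}e^{(\lambda-a_\mu)j}\gtrsim r_\mu(\gamma).$$

*Unstable modes.* Apply the preceding construction to $(-A,-B)$ and reverse time. The conditions on a test solution on $\mathbb R$ are symmetric under this reversal.

*Modes on the axis.* Choose $b\in\ker J_\mu^{k_\mu+1}$ with $w^\top b\neq0$, and let $d(s)=S^{-k_\mu}e^{As}b$ on $[-S,S]$. This is $\lesssim1$, because $\|e^{As}b\|\lesssim(1+|s|)^{k_\mu}$. Steer from $0$ on $[-S-1,-S]$ and to $0$ on $[S,S+1]$. The signal vanishes on $[-S,S]$ and is $\lesssim1\lesssim e_\gamma$ elsewhere. Finally, $|w^\top d(0)|\asymp\Lambda^{-k_\mu}$.

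*The transient.* For $\operatorname{Re}\mu<0$ and a unit vector $b\in N_\mu$, the free motion $d(s)=e^{A(s+T)}b$ is a test solution on $I_T$. The functional $w^\top e^{J_\mu T}$ is a polynomial in $T$ of degree $n_\mu-1$ and is never zero, so its norm is $\asymp(1+T)^{n_\mu-1}$. Maximizing over $b$ gives the last term of (8).

(iii) The stated condition says that every exposed eigenvalue on the axis has $k_\mu\ge1$. In that case (8) and Lemma 1 give $\Omega_\infty(0)=0$. Otherwise there is an eigenvector $b\in N$ with $\operatorname{Re}\mu=0$ and $w^\top b\ne0$. The solution $e^{\mu s}b$ is bounded on $\mathbb R$ and has zero signal, so a small multiple of its real or imaginary part shows $\Omega_\infty(0)>0$. ∎

In the setting of [5, Prop. 2(i)], the observable and stable hidden components form a bounded subsystem that determines $z$ and $h$. If the latent model is Lipschitz, Theorem 2 applies to this subsystem. The finite margin of [5] then becomes a power of $\gamma$ plus an exponentially decaying transient.

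Condition (iii) admits exposed unstable modes, which the safety-detectability of [5] forbids. There is no conflict with [5, Prop. 2(ii)], whose loops are unbounded.

## V. Examples

The first two examples show that the Hölder and logarithmic rates occur with static encoders in the plane.

### A. A contracting fiber with a Hölder defect

Let $0<a<\lambda$ and $\ell>0$, and let $\operatorname{sat}_\gamma$ denote clipping to $[-\gamma,\gamma]$. Consider
$$\dot x_1=u-\min\{1,2-|x_1|\}\operatorname{sat}_\gamma(x_2),\qquad\dot x_2=x_1-ax_2 .$$
Take $z=x_1$, $h=1-x_1-\ell x_2$, $f_z=u$ and $\pi(z)=-\lambda\operatorname{sgn}(z)\min\{|z|,2-|z|\}$. The initial set is the forward-invariant box $[-2,2]\times[-2/a,2/a]$. The model error is $\gamma$, $g$ is $\lambda$-Lipschitz, and $D_0=4\ell/a$ for every $\gamma$.

Let $\delta=a^{-1}\bigl(\gamma/(\gamma+\lambda)\bigr)^{a/\lambda}$, with $\gamma$ small enough that $\delta\ge\gamma$. Start at $(2-\varepsilon,2/a)$. While $x_1\ge1$ we have $x_2\ge1/a$ and $2-x_1=\varepsilon e^{(\lambda+\gamma)t}$. So $x_1$ reaches $1$ at a time $t_1$, which exceeds any given $T$ for small $\varepsilon>0$.

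For $0\le s\le s_*=\lambda^{-1}\log(1+\lambda/\gamma)$, and as long as $x_1\ge0$, we have $x_2(t_1+s)\ge e^{-as}/a\ge\delta$ and hence $\dot x_1=-\lambda x_1-\gamma$. The run therefore reaches $x_1=0$ at $s=s_*$ with $x_2\ge\delta$. The equilibrium at the origin lies on the same fiber, so $D_T\ge\ell\delta$ for every $T$.

Lemma 2, applied to the closed loop with $c(x)=x_1$ and $V=\ell|x_2-x_2'|$, gives the matching upper bound. Thus
$$\lim_{T\to\infty}D_T\asymp\gamma^{a/\lambda}.$$

### B. A speed limit with a logarithmic defect

Take the double integrator $\dot p=v$, $\dot v=u$ with $h=1-v$ and $C=0$. The eigenvalue $0$ has depth one, so Theorem 2 gives $\Omega_T(\gamma)\asymp1/\Lambda$ for every $T$.

For $0<\gamma\le\frac12$, let $\varepsilon=1/\operatorname{arsinh}(1/\gamma)$ and
$$z=\gamma\sinh(p/\varepsilon),\qquad g(z)=(1-z^2)\sqrt{z^2+\gamma^2},\qquad\pi(z)=-2\varepsilon z\,g(z).$$
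On the curve $\{v=\varepsilon(1-z^2),\ |p|\le1\}$ we have $|z|\le1$, $\dot z=g(z)$ and $\frac{d}{dt}\varepsilon(1-z^2)=\pi(z)$. The curve is therefore invariant in both time directions.

Let $R$ consist of this curve and the equilibrium at the origin, where the model error is $g(0)=\gamma$. This is a $(\gamma,4,10)$-loop. The fiber over $z=0$ contains $(0,0)$ and $(0,\varepsilon)$, so $D_T=\varepsilon\asymp1/\Lambda$ for all $T$. Halving this defect requires roughly squaring the model error.

### C. The pendulum and the cartpole

Consider the inverted pendulum $\ddot\theta=\sin\theta+u$ on a compact set with $|\theta|\le\theta_0<\pi/2$, and take $c=0$. The indefinite form $Q=-2d_1d_2/\cos\theta_0$ satisfies
$$\dot Q\le-\|d\|^2+|u-u'|^2/\cos^2\theta_0 .$$
Lemma 3 applies with any $0<a\le\frac14\cos\theta_0$, $a\ne\lambda$. For Lipschitz $h$, every $(\gamma,\lambda,\kappa)$-loop on this set thus has a settled defect that is Hölder in $\gamma$, up to an exponential transient. Nothing was assumed about which states the encoder keeps.

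The frictionless cartpole, linearized at upright, is controllable. Its eigenvalues are a real pair $\pm\omega$ and a Jordan block at $0$, spanned by the cart position and velocity. For $C=0$ and $\omega\ne\lambda$, Theorem 2 gives three regimes on this one plant.

| Constrained quantity | Pole angle | Cart velocity | Cart position |
|---|---|---|---|
| Order of $\Omega_\infty(\gamma)$ | $\gamma^{\min\{1,\omega/\lambda\}}$ | $1/\log(1/\gamma)$ | $1$ |

The last entry also holds for the nonlinear cartpole, since upright rest states at different positions share the input $u=0$. The experiments of [5] constrain the cart position, and they find that the model error does not indicate which encoders give a non-vacuous bound. This agrees with the table: of the three constraints, it is the one for which no vanishing bound holds across all encoders.

## VI. Conclusion

On bounded loops with a Lipschitz latent model and policy, the fiber margin is governed by the model error through a modulus of the plant. This modulus is the exact worst case over encoders, and it vanishes in the limit precisely when safety is two-sided detectable. For controllable linear plants with affine safety, its order follows from the modes that safety depends on and the retained signal does not reveal.

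The results have limits. Boundedness of the loop is assumed, and $\gamma$, $\lambda$ and $\kappa$ must be true bounds on $R$, not sample estimates. Stable discarded modes require a settling time or the initial margin of Remark 1. Exactness concerns the fiber margin and not its sum with $\sigma_\gamma$. For a general plant it is proved over a class that includes recurrent encoders, and for static encoders we have shown sharpness only in the examples of Section V. The worst case over static encoders of a fixed plant remains open.

## References

[1] K. Nakamura, L. Peters, and A. Bajcsy, "Generalizing safety beyond collision-avoidance via latent-space reachability analysis," *Robotics: Science and Systems*, 2025.

[2] M. Kim, K. Nakamura, and A. Bajcsy, "How well do latent world models understand partially observable safety constraints?" arXiv:2510.06492.

[3] P. Lutkus, K. Wang, L. Lindemann, and S. Tu, "Latent representations for control design with provable stability and safety guarantees," *IEEE CDC*, 2025, arXiv:2505.23210.

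[4] N. Bousias, C. Stamouli, A. Tsiamis, and G. Pappas, "On transferring safety certificates across dynamical systems," arXiv:2602.03987.

[5] J. Mootz, Z. Nili Ahmadabadi, and R. Akhavian, "Latent safety filters: When a lossy encoder admits a transferable certificate," arXiv:2610.04297.

[6] J. Mootz, M. Amani, and R. Akhavian, "Measuring the conservatism of latent safety filters for world models," arXiv:2611.23685.

[7] S. Muntwiler, J. Köhler, and M. N. Zeilinger, "Nonlinear functional estimation: Functional detectability and full information estimation," arXiv:2312.13859.

[8] S. S. Mousavi, P. Mestres, and A. D. Ames, "Functional observers for output-feedback safety with high-order control barrier functions," arXiv:2609.14104.

[9] L. F. Toso, Y. LeCun, J. Anderson, and O. Bounou, "Preserving unstable modes through inverse dynamics in JEPA world models," arXiv:2610.07540.

[10] B. R. Hunt, E. Ott, and J. A. Yorke, "Differentiable generalized synchronization of chaos," *Phys. Rev. E*, vol. 55, 1997.

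[11] J. Stark, "Regularity of invariant graphs for forced systems," *Ergodic Theory Dynam. Systems*, vol. 19, 1999.

[12] W. A. Coppel, *Dichotomies in Stability Theory*. Springer, 1978.

[13] H. Jaeger, "The 'echo state' approach to analysing and training recurrent neural networks," GMD Report 148, 2001.

[14] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*. Plenum, 1977.

[15] C. Gelada, S. Kumar, J. Buckman, O. Nachum, and M. G. Bellemare, "DeepMDP: Learning continuous latent space models for representation learning," *ICML*, 2019.

[16] E. D. Sontag and Y. Wang, "Output-to-state stability and detectability of nonlinear systems," *Systems Control Lett.*, vol. 29, 1997.

[17] F. Forni and R. Sepulchre, "Differential dissipativity theory for dominance analysis," *IEEE Trans. Autom. Control*, vol. 64, 2019.
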